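\documentclass[reqno,11pt]{amsart}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathcal P}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\esup}{ess\,sup}

\title[A pigeonhole proof of the sufficiency of cyclical monotonicity]{A pigeonhole proof of the sufficiency of cyclical monotonicity in multimarginal optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Pascale and Kausamo proved that infinitely $c$-cyclically monotone plans solve the multimarginal $L^\infty$ transport problem when the cost is continuous and the marginals have compact support. We give a short, self-contained proof in which their discrete approximation and $\Gamma$-convergence scheme is replaced by one finite partition of each marginal and the pigeonhole principle. The same construction handles the integral cost. An example shows that compactness cannot be omitted.
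\end{abstract}

\maketitle

\section{Introduction}

\subsection{Optimal transport problems}

Let $(X^1,d_1),\ldots,(X^N,d_N)$, $N\ge2$, be Polish spaces with Borel probability measures $\mu^i\in\Pb(X^i)$. On $X=\prod_{i=1}^NX^i$ we use the distance $d(x,z)=\max_i d_i(x^i,z^i)$. A \emph{transport plan} is a probability measure on $X$ with marginals $\mu^1,\ldots,\mu^N$, and $\Pi(\mu^1,\ldots,\mu^N)$ denotes the set of all plans. A cost $c:X\to\R\cup\{+\infty\}$ gives rise to two minimisation problems on this set, the \emph{integral case}
\[
\text{minimise}\quad C[\gamma]:=\int_X c\,d\gamma,\tag{P}
\]
and the \emph{$\sup$ case}
\[
\text{minimise}\quad C_\infty[\gamma]:=\gamma\text{-}\esup_{x\in X}c(x).\tag{P$_\infty$}
\]
Our aim is to show, by elementary counting, that a plan which cannot be improved by exchanging coordinates among finitely many of its points is a minimiser.

\subsection{Cyclical monotonicity and the main theorem}

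Upper indices denote coordinates and lower indices enumerate the points of a list. As in \cite{DK}, a list may contain the same point several times.

\begin{definition}
A list $y_1,\ldots,y_k\in X$ is a \emph{rearrangement} of $x_1,\ldots,x_k\in X$ if there are permutations $\sigma^1,\ldots,\sigma^N$ of $\{1,\ldots,k\}$ such that $y_j^i=x^i_{\sigma^i(j)}$ for all $i$ and $j$.
\end{definition}

\begin{definition}
A set $\Gamma\subset X$ is \emph{$c$-cyclically monotone} (CM) if
\[
\sum_{j=1}^k c(x_j)\le\sum_{j=1}^k c(y_j)
\]
for every finite list $x_1,\ldots,x_k\in\Gamma$ and every rearrangement $y_1,\ldots,y_k$ of it. It is \emph{infinitely $c$-cyclically monotone} (ICM) if, for all such lists and rearrangements,
\[
\max_{1\le j\le k}c(x_j)\le\max_{1\le j\le k}c(y_j).
\]
A plan is called CM or ICM if it is concentrated on a set with that property.
\end{definition}

It is customary to require $\sigma^1=\mathrm{id}$. This gives the same notions, since the order in which the $y_j$ are listed affects neither the sum nor the maximum. The main theorem is due to De Pascale and Kausamo \cite[Theorem 1.3]{DK}.

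\begin{theorem}\label{main}
Suppose that $\mu^1,\ldots,\mu^N$ have compact support and that $c:X\to\R\cup\{+\infty\}$ is continuous. Then every ICM plan $\gamma\in\Pi(\mu^1,\ldots,\mu^N)$ minimises $C_\infty$.
\end{theorem}

A few more lines give the integral counterpart \cite[Theorem 1.4]{DK}, which is a special case of a theorem of Griessler \cite{G}.

\begin{theorem}\label{integral}
Suppose that $\mu^1,\ldots,\mu^N$ have compact support and that $c:X\to\R$ is continuous. Then every CM plan $\gamma\in\Pi(\mu^1,\ldots,\mu^N)$ minimises $C$.
\end{theorem}

For two marginals, the $\sup$ case goes back to Champion, De Pascale and Juutinen \cite{CDJ} and to Jylh\"a \cite{J}. For general $N$, the only earlier proof of Theorem \ref{main} known to us is that of \cite{DK}, which is also the one described in the survey \cite{DKW}. It first shows that finitely supported measures on $\supp\gamma$ are optimal for their own marginals. It then constructs a sequence of such measures converging to $\gamma$, and passes to the limit by proving that the associated transport problems are equi-coercive and $\Gamma$-converge.

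We instead fix a competitor $\beta$ first, and then cut each marginal into small cells, once. The difference between the cell counts of a $\gamma$-random point and a $\beta$-random point is an integer vector of mean zero. By the pigeonhole principle, finitely many such vectors add up to exactly zero, and this yields a list of points of $\gamma$ with a rearrangement close to $\supp\beta$. The definition of ICM is applied to this one list. No auxiliary transport problem or approximating plan is constructed. Thus finite optimality, tight convergence, Prokhorov's theorem, semicontinuity of $C_\infty$, recovery sequences and $\Gamma$-convergence are all unnecessary.

Several ingredients have precedents. Partitions into small cells, the passage from real to integer weights, and the conversion of equal multiplicities into permutations all occur in \cite{DK}, the last two in the proof of finite optimality. The simplification comes from applying these two steps directly to cell counts. Comparing a monotone plan with a fixed competitor through long finite lists is the idea of Beiglb\"ock's ergodic proof \cite{B}, and Ehrlacher, Lelotte and Nenna \cite[Section 2.5]{ELN} state such an approximation independently of the cost. Both of these arguments concern two marginals and the integral cost. None of the cited results is used in the proofs below.

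\section{A preliminary result}

The following fact is classical. We prove it by Dirichlet's pigeonhole argument.

\begin{lemma}\label{pigeon}
Let $V\subset\Z^r$ be finite, and let $(p_v)_{v\in V}$ be positive real numbers with $\sum_{v}p_v\,v=0$. Then there are positive integers $(m_v)_{v\in V}$ with $\sum_{v}m_v\,v=0$.
\end{lemma}

\begin{proof}
The vectors
\[
s_n:=\sum_{v\in V}\lfloor np_v\rfloor\,v=\sum_{v\in V}\bigl(\lfloor np_v\rfloor-np_v\bigr)\,v,\qquad n=1,2,\ldots,
\]
lie in $\Z^r$ by the first expression and are bounded by the second. Hence some value is taken infinitely often. Choose $n$ and $q$ such that $s_{n+q}=s_n$ and $qp_v\ge1$ for all $v$, and set $m_v=\lfloor(n+q)p_v\rfloor-\lfloor np_v\rfloor$.
\end{proof}

\begin{remark}\label{proportions}
Here $q$ can be taken arbitrarily large, and $|m_v/q-p_v|<1/q$. This is needed only in the integral case.
\end{remark}

\section{Discretisation of a pair of transport plans}\label{cells}

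Assume that $K:=\prod_{i=1}^N\supp\mu^i$ is compact. Fix $\delta>0$, two plans $\gamma,\beta\in\Pi(\mu^1,\ldots,\mu^N)$, and a Borel set $\Gamma\subset K$ with $\gamma(\Gamma)=1$. Note that $\supp\beta\subset K$.

Partition each $\supp\mu^i$ into finitely many Borel sets of diameter less than $\delta$, called \emph{cells}. For $x\in K$, let
\[
\phi(x):=\bigl(\mathbf 1_B(x^i)\bigr)_{(i,B)}\in\{0,1\}^r,
\]
where $(i,B)$ runs over the $r$ pairs formed by an index $i$ and a cell $B$ of $\supp\mu^i$. The $(i,B)$ coordinate of $\phi$ has integral $\mu^i(B)$ under every plan, so $\int\phi\,d\gamma=\int\phi\,d\beta$. For $v\in\{-1,0,1\}^r$ put
\[
\Omega_v:=\{(x,z)\in\Gamma\times\supp\beta~|~\phi(x)-\phi(z)=v\},\qquad p_v:=(\gamma\otimes\beta)(\Omega_v),
\]
and let $V:=\{v~|~p_v>0\}$. Then
\begin{equation}\label{mean}
\sum_{v\in V}p_v=1\qquad\text{and}\qquad\sum_{v\in V}p_v\,v=\int\phi\,d\gamma-\int\phi\,d\beta=0.
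\end{equation}
By Lemma \ref{pigeon} there are positive integers $(m_v)_{v\in V}$ with $\sum_v m_v\,v=0$. For any such integers the following holds.

\begin{proposition}\label{match}
Form a list $(x_1,z_1),\ldots,(x_k,z_k)$ by choosing, for each $v\in V$, any $m_v$ pairs from $\Omega_v$, with repetitions allowed. Then $x_1,\ldots,x_k$ has a rearrangement $y_1,\ldots,y_k\in K$ such that $d(y_j,z_j)<\delta$ for all $j$.
\end{proposition}

\begin{proof}
We have $\sum_j\phi(x_j)-\sum_j\phi(z_j)=\sum_v m_v\,v=0$. This says that, for each $i$, the lists $x_1^i,\ldots,x_k^i$ and $z_1^i,\ldots,z_k^i$ have equally many entries in every cell. Matching the entries cell by cell gives a permutation $\sigma^i$ such that $y_j^i:=x^i_{\sigma^i(j)}$ lies in the same cell as $z_j^i$ for all $j$. Cells have diameter less than $\delta$, so $d(y_j,z_j)<\delta$.
\end{proof}

\section{Proofs of the theorems and a counterexample}

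Both monotonicity conditions pass to subsets, and $\gamma(K)=1$. In the two proofs we may therefore take the monotone set $\Gamma$ on which $\gamma$ is concentrated to be a Borel subset of $K$.

\subsection{The $\sup$ case}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that $\gamma$ is not optimal. Then there are a plan $\beta$ and a real number $t$ with
\[
C_\infty[\beta]<t<C_\infty[\gamma]\le+\infty.
\]
The set $\{c>C_\infty[\beta]\}$ is open and $\beta$-null, so it does not meet $\supp\beta$. Thus the compact set $\supp\beta$ lies in the open set $\{c<t\}$, and there is $\delta>0$ such that
\begin{equation}\label{near}
c(y)<t\quad\text{whenever } d(y,z)<\delta\text{ for some }z\in\supp\beta.
\end{equation}
Carry out the construction of Section \ref{cells} with this $\delta$. The set $\{c>t\}\times X$ has positive $\gamma\otimes\beta$-measure, so by \eqref{mean} it contains a pair $(x_1,z_1)\in\bigcup_{v\in V}\Omega_v$. Since every $m_v$ is at least $1$, this pair can be completed to a list as in Proposition \ref{match}. We obtain points $x_1,\ldots,x_k\in\Gamma$ and a rearrangement $y_1,\ldots,y_k$ which, by \eqref{near}, satisfy
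\[
\max_{1\le j\le k}c(y_j)<t<c(x_1).
\]
This is impossible, because $\Gamma$ is ICM.
\end{proof}

\subsection{The integral case}

\begin{proof}[Proof of Theorem \ref{integral}]
Fix a plan $\beta$ and $\varepsilon>0$. Choose $\delta>0$ such that $|c(y)-c(z)|<\varepsilon$ for all $y,z\in K$ with $d(y,z)<\delta$, and carry out the construction of Section \ref{cells}. For each $v\in V$ pick a pair $(x_v,z_v)\in\Omega_v$ at which the bounded function $c(x)-c(z)$ is at least its $\gamma\otimes\beta$-average over $\Omega_v$. Then
\begin{equation}\label{average}
C[\gamma]-C[\beta]\le\sum_{v\in V}p_v\bigl(c(x_v)-c(z_v)\bigr).
\end{equation}
Apply Proposition \ref{match} to the list in which each $(x_v,z_v)$ appears $m_v$ times. Since $\Gamma$ is CM,
\[
\sum_{v\in V}m_v\,c(x_v)\le\sum_{j=1}^kc(y_j)\le\sum_{v\in V}m_v\bigl(c(z_v)+\varepsilon\bigr).
\]
Divide by $q$ and let $q\to\infty$ as in Remark \ref{proportions}, keeping the pairs $(x_v,z_v)$ fixed. This shows that the right-hand side of \eqref{average} is at most $\varepsilon$. As $\varepsilon$ is arbitrary, $C[\gamma]\le C[\beta]$.
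\end{proof}

\subsection{A counterexample}

Continuity of the cost cannot be omitted from Theorem \ref{main}; see \cite[Example 4.3]{DK}. Compactness of the supports cannot be omitted either. For the integral problem, Petrache \cite{P} found a non-optimal CM plan on $\mathbb N^3$. The example below covers both problems with a finite Lipschitz cost. Its two plans are taken from Puccetti, Rigo, Wang and Wang \cite[Example 2.6]{PRWW}, who constructed them in the study of joint mixability.

\begin{example}
On $\R^3$ let $c(x)=|x^1+x^2+x^3|$, and consider
\[
\gamma=\sum_{n\ge1}2^{-n-1}\bigl(\delta_{(2^n,\,1,\,-2^n)}+\delta_{(1,\,2^n,\,-2^n)}\bigr),\qquad
\beta=\sum_{n\ge1}2^{-n}\,\delta_{(2^{n-1},\,2^{n-1},\,-2^n)}.
\]
For both measures, the first two marginals equal $\sum_{n\ge0}2^{-n-1}\delta_{2^n}$ and the third equals $\sum_{n\ge1}2^{-n}\delta_{-2^n}$. The plan $\gamma$ is concentrated on the plane $\Gamma=\{x^1+x^2+x^3=1\}$, where $c=1$. Any rearrangement $y_1,\ldots,y_k$ of $k$ points of $\Gamma$ satisfies
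\[
\sum_{j=1}^kc(y_j)\ge\sum_{j=1}^k(y_j^1+y_j^2+y_j^3)=k,
\]
and hence also $\max_jc(y_j)\ge1$. So $\gamma$ is both CM and ICM. Nevertheless $C[\gamma]=C_\infty[\gamma]=1$, while $C[\beta]=C_\infty[\beta]=0$.
\end{example}

\end{document}
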